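\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,float}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\begin{center}
{\LARGE\bfseries An Elementary Proof of the Exact Spinal Optima\\[2pt]
for the Maximum Overhang Problem\par}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The maximum overhang problem asks how far $N$ identical frictionless blocks can reach beyond the edge of a table. Paterson and Zwick conjectured that, for $N\ne3,5,7$, spinal stacks of ordinary blocks reach as far as spines loaded with arbitrary point weights. Zha, Zhuang, and Chang recently proved this for $4\le N\le19$ and determined the spinal optima at $N=5$ and $N=7$, using computer verification of one algebraic stack per size and a covering by several thousand boxes. We give a short proof of these results. One closed-form rule places the counterweights, an exchange argument identifies the best spine height, and one identity for deleting a spine block handles the two exceptional sizes. The remaining arithmetic fits in two small tables and can be checked by hand. We also show, without a solver, that the five-block value is optimal among all stacks with one block on the table.
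\end{abstract}

\noindent{\small\textbf{Keywords:} Maximum overhang problem, Spinal stacks, Loaded spines, Static equilibrium, Exchange arguments}

\section{Introduction}

How far a pile of $N$ equal blocks can project over a table edge is an old question of statics. With one block per layer, the answer is $\frac12\sum_{i\le N}1/i$ block lengths. With no restriction, it has order $N^{1/3}$~\cite{PZ,PPTWZ}. Between these lie the \emph{spinal} stacks, in which a single chain of blocks carries the farthest one and all other blocks are counterweights. Numerical searches indicate that optimal stacks are spinal for $N\le19$~\cite{PZ}.

Replacing the counterweights by point weights gives an upper bound $S^*(N)$ on the best spinal overhang $S(N)$. Three difficulties separate this bound from an exact result. The best spine height must be identified. The optimal point weights, which are irrational, must be produced by whole blocks. Finally, at $N=5$ and $N=7$ there are too few blocks to produce them, so a better upper bound is needed. We resolve all three by elementary arguments for $4\le N\le19$.

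\subsection{Related Work}

\paragraph{Spinal Stacks.}
Ainley~\cite{Ainley} found the four-block value $(15-4\sqrt2)/8$, and Hall~\cite{Hall} studied counterbalanced stacks of general size. Paterson and Zwick~\cite[Section~3]{PZ} derived the overhang formula~\eqref{eq:phi} and the recurrence~\eqref{eq:rec} for loaded spines. They realized the point weights numerically with shields and towers, noticed the shortage of blocks at $N=3,5,7$, and conjectured that $S(N)=S^*(N)$ at all other sizes~\cite[Conjecture~3.9]{PZ}.

\paragraph{Exact Optima.}
The result reproved here is the Exact Spinal Optima theorem of Zha, Zhuang, and Chang~\cite[Theorem~29]{ZZC}. Their proof encloses the optimum of every height at every size by interval arithmetic. It then builds one stack per size from tabulated shield positions and checks every contact by program. The upper bounds at $N=5,7$ use coverings by $8{,}152$ boxes in total. Their separate Theorem~30, on all single-root stacks with $5\le N\le16$, is conditional on floating-point solver output; we address it only at $N=5$.

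\paragraph{Borrowed Ideas.}
We keep the layout of shields, bridge, and tower from~\cite{PZ,ZZC}. Lemmas~\ref{lem:bound} and~\ref{lem:orbit} are essentially in those papers, and the four-block argument is in~\cite{ZZC}; we include their short proofs. The tail swap in Lemma~\ref{lem:exchange} is a standard device for paths with Monge weights; see, for example,~\cite{AST}.

\subsection{Main Contributions and Paper Organization}

The proof is simplified in three places.
\begin{enumerate}
\item \textbf{Spine height:} The gain from one more spine block is monotone in the total weight, so ten comparisons decide all heights at all sizes.
\item \textbf{Exception sizes:} A deletion identity shows that only the top spine block need be left unloaded. The arithmetic--geometric mean (AM--GM) inequality then replaces the box coverings.
\item \textbf{Counterweights:} A shield that transmits a total force $U$ is made to overlap the spine by $1/(2U)$, and the position of the top shield solves one linear equation. No positions are searched for, and one argument verifies the contacts for all $6\le N\le19$.
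\end{enumerate}

Section~\ref{sec:model} gives the model and the basic bound, and Section~\ref{sec:loads} optimizes the loads. Section~\ref{sec:build} constructs the stacks and proves the main result, Theorem~\ref{thm:main}. Section~\ref{sec:end} concludes, and Appendix~\ref{app} contains the two tables.

\section{Problem Formulation}\label{sec:model}

\subsection{Physical Model and Spinal Stacks}

Blocks are homogeneous, have unit length and unit weight, and lie without overlapping in horizontal layers above the table $(-\infty,0]$. A block \emph{rests on} a block of the layer below, or on the table, if they touch along an interval. This interval must have positive length in~\cite{PZ}, whereas~\cite{ZZC} also admits a single point. Everything below holds under either convention.

All stacks are \emph{balanced}: there are vertical compressive forces in the closed contact intervals that put every block in force and moment equilibrium. The \emph{overhang} is the largest coordinate of a right edge, and the lowest block attaining it is \emph{principal}. The \emph{support set} is the smallest set that contains the principal block and every block on which one of its members rests. A stack is \emph{spinal} if this set, then called the \emph{spine}, has at most one block per layer. It is \emph{single-root} if only one block rests on the table. The largest overhangs of spinal and of single-root $N$-block stacks are denoted by $S(N)$ and $z^*(N)$.

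\subsection{Load Vectors and the Loaded-Spine Bound}

For a positive vector $t=(t_1,\dots,t_k)$, put $t_0=0$ and
\begin{equation}\label{eq:phi}
\Delta_i=t_i-t_{i-1},\qquad \omega_i=\Delta_i-1,\qquad
d_i=1-\frac{t_{i-1}+\frac12}{t_i},\qquad \Phi(t)=\sum_{i=1}^k d_i .
\end{equation}
Its \emph{height} is $k$ and its \emph{weight} is $t_k$. We call $t$ a \emph{load vector} if all $\Delta_i\ge1$. Let $S_k^*(w)$ be the maximum of $\Phi$ over load vectors of height $k$ and weight $w\ge k$, and let $S^*(w)=\max_kS_k^*(w)$. This is the loaded-spine optimum of~\cite{PZ,ZZC}. A load vector of height $k$ and weight $N$ is \emph{admissible} if at most $N-k$ of its increments $\Delta_i$ exceed $1$.

\begin{lemma}[Loaded-Spine Bound]\label{lem:bound}
The overhang of a spinal $N$-block stack is at most $\Phi(t)$ for some admissible $t$ of weight $N$. In particular, $S(N)\le S^*(N)$.
\end{lemma}

\begin{proof}
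Let $B_1,\dots,B_k$ be the spine from the top down. Let $t_i$ be the force supporting $B_i$, acting at $p_i$, and let $p_0$ be the right edge of $B_1$. The blocks outside the spine press on $B_i$ with total force $\omega_i\ge0$. Since $p_{i-1}$ is a point of $B_i$, the moments on $B_i$ about it give
\[
t_i(p_{i-1}-p_i)\le\omega_i+\tfrac12=t_id_i .
\]
Dividing by $t_i$, summing, and using $p_k\le0$, we get $p_0\le\Phi(t)$.

Each positive $\omega_i$ requires a non-spine block in the layer just above $B_i$, so $t$ is admissible if $t_k=N$. Otherwise $t_k<N$, and a further non-spine block lies on the table. Raising $t_k$ to $N$ then increases $\Phi$ and gives an admissible vector.
\end{proof}

Conversely, a load vector defines a spine $B_i=[x_i,x_i+1]$, numbered from the top down, by
\begin{equation}\label{eq:spine}
x_{k+1}=-1,\qquad x_i=x_{i+1}+d_i .
\end{equation}
Here $0<d_i<1$, and the overhang is $x_1+1=\Phi(t)$. This spine is in equilibrium if a downward force $\omega_i$ acts at each left corner $x_i$. Indeed, let $B_i$ be supported by the force $t_i$ at $x_{i+1}+1$. Its force equation is $t_i=t_{i-1}+1+\omega_i$, and its moment equation about $x_i$ is $t_i(1-d_i)=t_{i-1}+\frac12$.

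We say that $t$ is \emph{realized} if $t_k-k$ further blocks supply the forces $\omega_i$, and the result is a single-root spinal stack with principal block $B_1$ under both conventions.

\section{Structural Results for Load Vectors}\label{sec:loads}

\subsection{Optimal Loads at a Fixed Height}

The \emph{orbit} of $x>0$ is the sequence $t_i=t_i(x)$ defined by
\begin{equation}\label{eq:rec}
t_0=0,\qquad t_1=x,\qquad t_{i+1}=\frac{t_i^2}{t_{i-1}+\frac12}.
\end{equation}
Along an orbit, \eqref{eq:phi} gives
\begin{equation}\label{eq:orbit}
d_1=1-\frac1{2x},\qquad t_{i+1}=\frac{t_i}{1-d_i},\qquad
d_{i+1}=d_i-\frac1{2t_{i+1}},\qquad \Delta_{i+1}=d_it_{i+1}.
\end{equation}

\begin{lemma}[Monotone Orbits]\label{lem:orbit}
Every $t_i(x)$ and $d_i(x)$ with $i\ge1$ is strictly increasing in $x$. Among positive vectors of height $k$ and weight $w$, the function $\Phi$ has a unique maximizer, which is the orbit with $t_k=w$. Consequently,
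\[
S_k^*(w)\le\Phi\bigl(t_1(x),\dots,t_k(x)\bigr)\qquad\text{whenever } t_k(x)\ge w .
\]
\end{lemma}

\begin{proof}
Monotonicity follows from~\eqref{eq:orbit} by induction. A bound $k-\Phi(t)\le K$ forces $t_i\ge1/(2K)$ and $t_{i-1}\le Kt_i$ for all $i$. With $t_k=w$ fixed, this confines $t$ to a compact set, so a maximizer exists. The equations $\partial\Phi/\partial t_i=0$ for $i<k$ are~\eqref{eq:rec}. Uniqueness and the displayed bound now follow from monotonicity.
\end{proof}

\subsection{Tail Exchange and the Optimal Height}

\begin{lemma}[Tail Exchange]\label{lem:exchange}
For $k\ge2$, the gain $G_k(w)=S_k^*(w)-S_{k-1}^*(w)$ is nondecreasing for $w\ge k$.
\end{lemma}

\begin{proof}
Let $w\le w'$, and let the load vectors $a$ and $b$ attain $S_k^*(w)$ and $S_{k-1}^*(w')$. Since $a_1>b_0$ and $a_k\le b_{k-1}$, some $i$ satisfies $b_{i-1}<a_i<a_{i+1}\le b_i$. Then
\[
a'=(a_1,\dots,a_i,b_i,\dots,b_{k-1}),\qquad b'=(b_1,\dots,b_{i-1},a_{i+1},\dots,a_k)
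\]
are load vectors of heights $k$ and $k-1$ and weights $w'$ and $w$, and
\[
\Phi(a')+\Phi(b')-\Phi(a)-\Phi(b)=(a_i-b_{i-1})\Bigl(\frac1{a_{i+1}}-\frac1{b_i}\Bigr)\ge0 .
\]
Hence $S_k^*(w')+S_{k-1}^*(w)\ge S_k^*(w)+S_{k-1}^*(w')$.
\end{proof}

\begin{proposition}[Optimal Height]\label{prop:height}
For $4\le N\le19$, the height $k$ with $S_k^*(N)=S^*(N)$ is as follows:
\[
\begin{array}{c|cccccc}
N&4&5,6&7,\dots,10&11,\dots,14&15,\dots,18&19\\\hline
k&2&3&4&5&6&7
\end{array}
\]
\end{proposition}

\begin{proof}
Each of the first ten rows of Table~\ref{tab:orbits} bounds one height from above, by Lemma~\ref{lem:orbit}, and exhibits a better load vector of a neighboring height. These rows give
\[
G_k(n-1)<0<G_k(n)\qquad\text{for }(k,n)=(3,5),\,(4,7),\,(5,11),\,(6,15),\,(7,19).
\]
Also $G_2(4)>0$, because $S_1^*(4)<1<\Phi(1.4,4)$. By Lemma~\ref{lem:exchange}, the listed height is the best one among $k\le7$.

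Suppose that an optimal vector had height at least $8$, so that $t_7\le18$. Since $G_7(t_7)\le G_7(18)<0$, its first seven entries could be replaced by a better vector of height $6$ and weight $t_7$, a contradiction.
\end{proof}

\subsection{Block Deletion and the Exception Sizes}

\begin{lemma}[Block Deletion]\label{lem:delete}
Let $N\ge2$. Among the admissible vectors of weight $N$ that maximize $\Phi$, let $t$ have the least height $k$. Then either $2k\le N$, or $2k=N+1$ and $t_1=1$.
\end{lemma}

\begin{proof}
For $1\le i<k$, let $t^{(i)}$ be $t$ with the entry $t_i$ deleted. From~\eqref{eq:phi},
\begin{equation}\label{eq:delete}
\Phi(t)=\Phi(t^{(i)})+\frac1{t_i}\left[\frac{\Delta_i\Delta_{i+1}}{t_{i+1}}-\frac12\right].
\end{equation}
Deletion merges two increments and raises $N-k$ by one, so $t^{(i)}$ is admissible. By the choice of $t$, the bracket is therefore positive. Interchanging $\Delta_i$ and $\Delta_{i+1}$ also preserves admissibility, and on the right of~\eqref{eq:delete} it changes only the factor $1/t_i$. Maximality thus forces $\Delta_1\le\dots\le\Delta_k$.

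If $2k>N$, admissibility makes some increment equal to $1$, so $t_1=\Delta_1=1$. The bracket for $i=1$ then gives $\Delta_2>1$. Hence $k-1$ increments exceed $1$, and $k-1\le N-k$.
\end{proof}

\begin{proposition}[Exception Sizes]\label{prop:exc}
We have $S(5)\le(12-\sqrt{30})/5<S^*(5)$ and $S(7)\le S_3^*(7)<S^*(7)$.
\end{proposition}

\begin{proof}
The strict inequalities follow from the rows $N=5,7$ of Table~\ref{tab:orbits}. By Lemma~\ref{lem:bound}, it remains to bound $\Phi(t)$ for the vector $t$ of Lemma~\ref{lem:delete}.

Let $N=5$. If $k\le2$, then $\Phi(t)\le S_2^*(5)<1.28$ by Table~\ref{tab:orbits}. Otherwise $t=(1,b,5)$, and AM--GM gives
\[
\Phi(t)=\frac{12}5-\frac3{2b}-\frac b5\le\frac{12-\sqrt{30}}5=1.3045\ldots,
\]
with equality exactly at $b=\sqrt{15/2}$.

Let $N=7$. If $k\le3$, then $\Phi(t)\le S_3^*(7)$, because $G_2(7)$ and $G_3(7)$ are positive. Otherwise $t=(1,b,c,7)$, and AM--GM applied to each parenthesis gives
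\[
\Phi(t)=\frac{24}7-\Bigl(\frac3{2b}+\frac bc+\frac{43c}{350}\Bigr)-\Bigl(\frac1{2c}+\frac c{50}\Bigr)
\le\frac{24}7-3\sqrt[3]{\frac{129}{700}}-\frac15<\frac{24}7-\frac{19}{10}<1.529 .
\]
This is less than $\Phi(\frac43,\frac72,7)=\frac{257}{168}\le S_3^*(7)$.
\end{proof}

\section{Closed-Form Stack Construction and Exact Spinal Optima}\label{sec:build}

\subsection{A Uniform Rule for the Counterweights}

For a vector $t$ of height $k\ge3$ and for $2\le i<k$, define
\begin{equation}\label{eq:rule}
u_i=t_k-t_i-2(k-i),\qquad s_i=\frac1{2(u_i+1)},\qquad g_i=d_i-s_i,\qquad m_i=\sum_{j=i}^{k-1}u_jg_j,
\end{equation}
and put $u_k=m_k=0$. The shield beside $B_i$ will carry a load $u_i$ whose moment about $x_i$ is $m_i$. It will overlap $B_{i+1}$ by $s_i$, leaving a gap $g_i$ to $B_i$.

\begin{proposition}[Realization Criterion]\label{prop:real}
Let $t$ be a load vector of height $k\ge3$ and weight $2k+v$, where $v\ge0$ is an integer. Then $t$ can be realized if the following conditions hold:
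\begin{enumerate}
\item[(a)] $1<t_1<\frac32$, \ $t_1+1<t_2<4$, \ $d_1+d_2>1$, and $\Delta_i>2$ for $3\le i\le k$;
\item[(b)] some $\sigma$ satisfies $s_i<\sigma<d_i$ for $2\le i<k$, and $\sigma+\sum_{i=3}^{k-1}g_i<1$;
\item[(c)] either $t_2<\frac72$, or $k=3$ and $g_2<\frac13$;
\item[(d)] $m_2<v+\frac12$.
\end{enumerate}
\end{proposition}

\begin{proof}
We have $u_i=v+2i-t_i$. By~(a), $u_2>\dots>u_k=0$, and by~(b) all $g_i$ are positive. Put
\[
u_1=2-t_1=1-\omega_1,\qquad U=v+1+u_1=u_2+\omega_2,\qquad s_1=\frac{v+\frac12-m_2}{U}.
\]
Add the following $k+v$ blocks to the spine~\eqref{eq:spine}:
\begin{itemize}
\item for $1\le i<k$, a \emph{shield} $C_i$ in the layer of $B_i$, with right edge $e_i=x_{i+1}+s_i$;
\item a \emph{bridge} on $C_1$ and $B_1$, centered at $u_1e_1+\omega_1x_1$;
\item a vertical \emph{tower} of $v$ blocks on $C_1$, centered at its left edge $e_1-1$.
\end{itemize}

\emph{Step 1: equilibrium.}
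The bridge presses with force $u_1$ at $e_1$ and with force $\omega_1$ at $x_1$, which balances it. Each $C_i$ presses on $B_{i+1}$ with force $\omega_{i+1}$ at $x_{i+1}$, so the spine is balanced too. For $2\le i<k$, let $C_{i-1}$ press on $C_i$ with force $u_i$ at $z_i=x_i-m_i/u_i$. The force equation of $C_i$ and its moment equation about $x_{i+1}$ are
\begin{align*}
u_i+1&=u_{i+1}+\omega_{i+1}, & (m_i-u_id_i)+(\tfrac12-s_i)&=m_{i+1} && (2\le i<k),\\
v+1+u_1&=u_2+\omega_2, & v(1-s_1)+(\tfrac12-s_1)-u_1s_1&=m_2 && (i=1).
\end{align*}
The force equations hold by the definition of the $u_i$. The moment equations reduce to $(u_i+1)s_i=\frac12$ and to the definition of $s_1$.

\emph{Step 2: the shields fit.}
We claim that $0<s_i<d_i$, that is, $x_{i+1}<e_i<x_i$. For $i\ge2$ this follows from~(b), and $s_1>0$ is~(d). By~(a),
\[
m_2\ge u_2g_2>u_2d_2-\tfrac12\ge v(1-d_1)-\tfrac12,\qquad
(3-t_1)d_1-1=\frac{(t_1-1)(3-2t_1)}{2t_1}>0 .
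\]
Hence $Us_1<vd_1+1<(v+3-t_1)d_1=Ud_1$, as claimed.

\emph{Step 3: contacts between shields.}
Let $2\le i<k$. Since $e_i<e_{i-1}$, the point $z_i$ lies in a contact of positive length between $C_{i-1}$ and $C_i$ if $e_{i-1}-1<z_i\le e_i$. Equivalently,
\[
g_i\le m_i/u_i<1-s_{i-1}.
\]
The left inequality is immediate from~\eqref{eq:rule}. For $i\ge3$, the right one follows from
$m_i/u_i\le g_i+\dots+g_{k-1}<1-\sigma$.
For $i=2$ we use~(c). If $t_2<\frac72$, then $v+\frac12<u_2\le U$, so $s_1<(u_2-m_2)/u_2$. In the other case, $m_2/u_2=g_2<\frac13<1-d_1<1-s_1$.

\emph{Step 4: the bridge and the tower.}
We have $0<x_1-e_1<d_1$. The center of the bridge therefore lies to the right of $e_1$ by less than $\omega_1<\frac12$, and to the left of $x_1$ by less than
\[
u_1d_1=\tfrac52-t_1-1/t_1\le\tfrac12 .
\]
So both points are interior to the bridge. Its left edge exceeds $e_1-\frac12$, the right edge of the tower.

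No other block reaches $x_1+1$, so $B_1$ is principal. Since $e_{i+1}<x_{i+1}<x_i$, no spine block touches a shield of the layer below. The stack is thus spinal and single-root, and all its forces act in contacts of positive length.
\end{proof}

\subsection{Realization of the Optimal Loads}

\begin{proposition}[Attainment]\label{prop:attain}
For $4\le N\le19$, some load vector of weight $N$ can be realized with overhang $S^*(N)$ if $N\ne5,7$, with overhang $(12-\sqrt{30})/5$ if $N=5$, and with overhang $S_3^*(7)$ if $N=7$.
\end{proposition}

\begin{proof}
\emph{The sizes $N\ge6$.}
Take $k=3$ if $N=7$, and take $k$ from Proposition~\ref{prop:height} otherwise. Let $t$ be the orbit with $t_k=N$, and let $v=N-2k$. By Lemma~\ref{lem:orbit}, it suffices to verify (a)--(d) for $t$; note that (a) makes $t$ a load vector.

Table~\ref{tab:brackets} gives $x^-$ and $x^+$ with $t_k(x^-)<N<t_k(x^+)$, so $x^-<t_1<x^+$. Both orbits appear in Table~\ref{tab:orbits}. At $x^-$ we read off $\Delta_1,\Delta_2>1$ and $\Delta_i>2$ for $3\le i\le k$. By Lemma~\ref{lem:orbit} and~\eqref{eq:orbit}, the quantities $t_i$, $d_i$, $\Delta_i$, $u_i=\sum_{j>i}(\Delta_j-2)$, and $g_i$ then increase on $[x^-,x^+]$, while $s_i$ decreases. Each can therefore be bounded at an endpoint.

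The rest of~(a) holds because $d_1+d_2>1.02$ at $x=1.2295$ and $t_2<3.6$ at $x=1.34$. Table~\ref{tab:brackets} lists numbers $\sigma$, $\bar g_i$, and $c_i$ with
\begin{equation}\label{eq:table}
s_{k-1}(x^-)<\sigma<d_{k-1}(x^-),\qquad g_i(x^+)\le\bar g_i,\qquad 2i-t_i(x^-)\le c_i .
\end{equation}
Condition~(b) follows, since $s_i\le s_{k-1}$ and $d_i\ge d_{k-1}$ for $2\le i<k$, and $\sigma+\sum_{i\ge3}\bar g_i\le0.92$ in every row. Condition~(c) holds because $\bar g_2<\frac13$ for $k=3$, and $t_2<t_2(1.291)<\frac72$ for $k\ge4$. Finally,
\[
m_2\le\sum_{i=2}^{k-1}\bar g_i\,(v+c_i)<v+\tfrac12
\]
by the last column of Table~\ref{tab:brackets}, which gives~(d).

\emph{The sizes $N=4,5$.}
Take $t=(\sqrt2,4)$, the orbit attaining $S^*(4)$, and $t=(1,\sqrt{15/2},5)$. In both cases $0<\omega_{k-1}<1$ and $\omega_{k-1}+\omega_k=2$, and no other $\omega_i$ is positive. Place a shield beside $B_{k-1}$ with right edge $e=x_k+1/(2\omega_k)$. In the next layer, place a bridge centered at $(1-\omega_{k-1})e+\omega_{k-1}x_{k-1}$.

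The gap $x_{k-1}-e=d_{k-1}-1/(2\omega_k)$ is $0.331\ldots$ for $N=4$ and $0.055\ldots$ for $N=5$. It lies in $(0,\frac12)$, so the shield fits and the bridge spans the gap. The bridge ends to the left of $x_{k-1}+\frac12$, which for $N=5$ is the left edge of its neighbor $B_1$. It presses with force $\omega_{k-1}$ at $x_{k-1}$ and with force $\omega_k-1$ at $e$. Taking moments about $e$ shows that the shield is balanced by the force $\omega_k$ at $x_k$. No spine block rests on either new block, so $t$ is realized.
\end{proof}

\subsection{Exact Spinal Optima}

\begin{theorem}[Exact Spinal Optima]\label{thm:main}
Let $4\le N\le19$. The following statements hold whether or not point contacts are admitted.
\begin{enumerate}
\item[(i)] If $N\ne5,7$, then $S(N)=S^*(N)$.
\item[(ii)] With $\xi$ the positive root of $8\xi^4-14\xi-7=0$,
\[
S(5)=\frac{12-\sqrt{30}}5<S^*(5),\qquad
S(7)=3-\frac1{2\xi}-\frac{\xi+\frac12}{2\xi^2}-\frac{2\xi^2+\frac12}7<S^*(7).
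\]
\item[(iii)] A single-root spinal stack attains $S(N)$, so $S(N)\le z^*(N)$.
\item[(iv)] Every rational $z<S(N)$ is the overhang of a single-root spinal $N$-block stack with rational coordinates and forces.
\item[(v)] Every single-root stack of four blocks is spinal, and $z^*(4)=S(4)=(15-4\sqrt2)/8$. Moreover, $z^*(5)=S(5)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Proposition~\ref{prop:attain} attains the upper bounds of Lemma~\ref{lem:bound} and Proposition~\ref{prop:exc}. At $N=7$ it uses the orbit $(\xi,2\xi^2,7)$, where $4\xi^4=7(\xi+\frac12)$. This proves (i)--(iii).

For~(iv), all coordinates and forces in our constructions are rational functions of $t$, and the conditions imposed on $t$ are strict inequalities. We may therefore replace $t$ by a nearby rational vector with $\Phi(t)>z$, keeping $t_k=N$, and keeping $t_1=1$ when $N=5$. Sliding the resulting stack to the left by $\Phi(t)-z$ preserves balance.

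For~(v), consider a non-spinal single-root stack, and write $X_B$ for the center of a block $B$. Some block $A$ of the support set rests on two blocks $P$ and $Q$, with $X_Q\ge X_P+1\ge X_A$. As $Q$ is lower than $A$, the block $A$ is not principal, so another block $T$ of the support set rests on $A$. With the base block $O$, this makes at least five blocks. Hence $z^*(4)=S(4)=\Phi(\sqrt2,4)=(15-4\sqrt2)/8$.

If there are exactly five blocks, then $T$ is principal and carries nothing, so $X_A\ge X_T-\frac12$. Also $Q$ rests on $O$, so $X_O\ge X_Q-1\ge X_A-1$. The center of mass lies over the table, whence
\[
0\ge X_O+X_P+X_Q+X_A+X_T\ge4X_A-2+X_T\ge5X_T-4 .
\]
The overhang $X_T+\frac12$ is thus at most $1.3<S(5)$, and $z^*(5)=S(5)$.
\end{proof}

\begin{remark}[The Rational Lower Bounds]
Theorem~29 of~\cite{ZZC} also records rational stacks of overhang $\underline z_{\mathbb Q}(N)$ for $4\le N\le16$. Each of these numbers is the value of $\Phi$ at a rounding of the unique maximizer used above, so it is less than $S(N)$. Parts~(iii) and~(iv) therefore give $\underline z_{\mathbb Q}(N)\le S(N)\le z^*(N)$, together with a rational single-root spinal stack of overhang exactly $\underline z_{\mathbb Q}(N)$. These stacks take the place of the ones tabulated in~\cite{ZZC}, whose coordinates we neither use nor recheck.
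\end{remark}

\section{Conclusion}\label{sec:end}

The spinal optima for $4\le N\le19$ follow from a tail exchange, a deletion identity, and one rule for the shields. Some arithmetic seems hard to avoid. A lowest shield needs an overlap of at least $1/(2\omega_k)$ with the base block, and only $d_{k-1}$ is available. At $N=14$, the orbit of height $6$ lacks this room, since $d_5\omega_6\approx0.48$, yet it loses to height $5$ by less than $10^{-3}$.

\paragraph{Open Problems.}
\begin{enumerate}
\item \textbf{Larger sizes:} Our lemmas and Proposition~\ref{prop:real} hold at every height, but longer spines call for several towers~\cite{PZ}. A version of~\eqref{eq:rule} with several towers might prove Conjecture~3.9 of~\cite{PZ} in full.
\item \textbf{Non-spinal stacks:} For $6\le N\le16$, the equality $z^*(N)=S(N)$ still depends on the solver runs of~\cite{ZZC}. A direct proof would be of interest.
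\end{enumerate}

\appendix
\section{Numerical Tables}\label{app}

All entries are obtained from terminating decimals by the four arithmetic operations, using \eqref{eq:phi}, \eqref{eq:rec}, and~\eqref{eq:rule}. No equation has to be solved.

\begin{table}[H]
\centering\footnotesize
\caption{Orbits and height comparisons. The first entry of each orbit is exact, and the others are displayed to three decimals. The load vectors are exact. The last four orbits are used only for Table~\ref{tab:brackets}.}
\label{tab:orbits}
\smallskip
\begin{tabular}{@{}rlclc@{}}
\toprule
$N$ & Orbit & $\Phi\le$ & Better load vector & $\Phi\ge$\\
\midrule
4  & 1.13, 2.554, 4.001 & 1.1561 & 1.4, 4 & 1.1678\\
5  & 1.6, 5.120 & 1.2774 & 1.2, 3, 5 & 1.3166\\
6  & 1.162, 2.700, 4.388, 6.016 & 1.4124 & 1.3, 3.3, 6 & 1.4365\\
7  & 1.34, 3.591, 7.009 & 1.5309 & 1.2, 2.9, 4.9, 7 & 1.5318\\
10 & 1.215, 2.952, 5.083, 7.483, 10.030 & 1.7864 & 1.3, 3.3, 6.2, 10 & 1.7870\\
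11 & 1.316, 3.464, 6.606, 11.011 & 1.8505 & 1.2, 3, 5.3, 8, 11 & 1.8585\\
14 & 1.2295, 3.023, 5.285, 7.928, 10.864, 14.005 & 2.0378 & 1.3, 3.3, 6, 9.5, 14 & 2.0380\\
15 & 1.291, 3.333, 6.204, 10.041, 15.038 & 2.0890 & 1.2, 3, 5.3, 8, 11, 15 & 2.0918\\
18 & 1.2342, 3.046, 5.352, 8.076, 11.146, 14.486, 18.018 & 2.2333 & 1.3, 3.2, 5.8, 9, 13, 18 & 2.2341\\
19 & 1.2731, 3.242, 5.926, 9.386, 13.710, 19.013 & 2.2758 & 1.2, 3, 5.3, 8, 11, 15, 19 & 2.2761\\
\midrule
 & 1.239, 3.070, 5.421, 8.230, 11.440, 14.991, 18.822\\
 & 1.241, 3.080, 5.449, 8.295, 11.564, 15.206, 19.166\\
 & 1.26, 3.175, 5.728, 8.928, 12.799, 17.375\\
 & 1.28, 3.277, 6.032, 9.635, 14.210\\
\bottomrule
\end{tabular}
\end{table}

\begin{table}[H]
\centering\footnotesize
\setlength{\tabcolsep}{4pt}
\caption{Constants satisfying~\eqref{eq:table}. The last column bounds $\sum_i\bar g_i(v+c_i)$ from above, and it is less than $v+\frac12$ for the listed values of $v$.}
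\label{tab:brackets}
\smallskip
\begin{tabular}{@{}cccllclll@{}}
\toprule
$N$ & $k$ & $v$ & $x^-$ & $x^+$ & $\sigma$ & $\bar g_2,\dots,\bar g_{k-1}$ & $c_2,\dots,c_{k-1}$ & Bound on $m_2$\\
\midrule
6--7   & 3 & 0--1 & 1.2295 & 1.34   & .40 & $.29$ & $.98$ & $0.29v+0.29$\\
8--10  & 4 & 0--2 & 1.2295 & 1.291  & .32 & $.33,.21$ & $.98,.72$ & $0.54v+0.48$\\
11--14 & 5 & 1--4 & 1.2295 & 1.28   & .26 & $.38,.28,.19$ & $.98,.72,.08$ & $0.85v+0.59$\\
15--17 & 6 & 3--5 & 1.239  & 1.26   & .20 & $.38,.29,.22,.13$ & $.93,.58,-.22,-1.43$ & $1.02v+0.29$\\
18     & 6 & 6    & 1.26   & 1.2731 & .20 & $.40,.31,.24,.17$ & $.83,.28,-.92,-2.79$ & $1.12v-0.27$\\
19     & 7 & 5    & 1.239  & 1.241  & .20 & $.37,.27,.20,.14,.04$ & $.93,.58,-.22,-1.43,-2.99$ & $1.02v+0.14$\\
\bottomrule
\end{tabular}
\end{table}

For example, take the row $k=4$. The orbit of $x^-=1.2295$ has $u_3\approx0.643$, so $s_3\approx0.304<0.32<d_3\approx0.333$. It also has $4-t_2\approx0.977$ and $6-t_3\approx0.715$. The orbit of $x^+=1.291$ has $u_2\approx2.707$ and $u_3\approx1.837$, so $g_2\approx0.463-0.135=0.328$ and $g_3\approx0.382-0.176=0.206$.

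\end{document}
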